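# The Number of Demand Points Needed to Write a Lipschitz Convex Program as a Location Problem, via an Entropy Bound for Multi-Composed Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subseteq\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. We show that every Lipschitz convex function on $C$ is, up to an additive constant, the objective of a location problem with a monotonic gauge and $n+1$ demand points. With at most $n$ points, arbitrary gauges and finite convex costs, the objectives are nowhere dense among the continuous convex functions on $C$. We also find the exact number of points needed for a prescribed polyhedral gauge with bounded unit ball. Minimax problems with $q$ points approximate a normalized class of smooth strongly convex functions with worst-case error of exact order $q^{-2}$, whereas Weber objectives are nowhere dense even if the number of points is unrestricted. The main tool is an entropy bound for multi-composed convex functions that needs no Lipschitz bound on the layers.

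**Keywords.** Location problems; Metric entropy; Monotonic gauges; Multi-composed convex functions; Superpositions.

## 1. Introduction

Location theory is a main source of optimization problems whose objective is a composition of several convex mappings [1, 2, 3]. One measures the distances to some demand points, converts them into costs, and aggregates the costs.

Laghdir, Dali and Moustaid [4] applied their sequential calculus for multi-composed functions to the model

$$(\mathscr{LP})\qquad \inf_{x\in C}\ j^+_{C_0}\Big(f_1(j_{C_1}(x-e_1)),\dots,f_q(j_{C_q}(x-e_q))\Big).$$

Here the $j_{C_i}$ are gauges, the $f_i$ are nondecreasing convex costs, and $j_{C_0}$ is a monotonic gauge. They point out that the model contains the Weber and the minimax problems. We ask how much it contains: *which convex programs are location problems, and with how many demand points?* We have not found this question in the literature.

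The closest work in location geometry concerns level sets of sums of Euclidean distances. Erdős and Vincze [5] showed that these cannot approximate every convex curve; see also [6]. On the other hand, $(\mathscr{LP})$ resembles Kolmogorov's superposition formula [7]. The classical way to exclude superpositions of regular functions, due to Vitushkin and Kolmogorov, is to compare entropies (see [8]). That argument uses bounds on the components, so it excludes exact representations but not approximate ones. The difference is real, since networks of a fixed size with a suitable analytic activation approximate all continuous functions [9]. For monotone convex compositions, density is known when the size may grow [10, 11], and neighborliness gives obstructions to exact conic representations [12].

We work on a compact convex set $C\subseteq\mathbb R^n$ with nonempty interior, with $n\ge2$ and finite costs, and we ignore additive constants. Our results are the following.

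- Every Lipschitz convex function on $C$ is a location objective with $n+1$ demand points. Euclidean distances suffice if the function is also strongly convex. An open dense set of continuous convex functions cannot even be approximated with $n$ points (Theorem 4.1).
- For a prescribed polytope as unit ball, the number of points needed is the least number of its facet normals that positively span $\mathbb R^n$ (Theorem 4.2). In the plane, three points give a dense class for every bounded unit ball except parallelograms, which need four.
- For functions with $I\preceq\nabla^2F\preceq3I$ and minimizer at a fixed interior point, the worst-case error of minimax objectives with $q$ points has order $q^{-2}$ in every dimension $n\geq2$ (Theorem 5.1).
- Weber objectives, with any number of points and any gauges and costs, are nowhere dense (Theorem 5.2).

The representations are elementary. The main work lies in the lower bounds for arbitrary gauges and costs, where large terms may cancel. We remove these cancellations by a normalization, after which Bronshtein's entropy estimate [13] applies.

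Section 2 fixes the notation. Section 3 proves the entropy bound for multi-composed functions. Section 4 determines the number of demand points, and Section 5 treats minimax and Weber problems.

## 2. Preliminaries

Throughout, $n\ge2$, $B_r$ is the closed Euclidean ball of radius $r$ about $0\in\mathbb R^n$, and $\|y\|_S:=\sup_S|y|$. The letter $K$ denotes a positive constant that depends only on $n$ and may change from line to line. We write $\mathbb A$ for the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$. A *tangent* of a convex function $y:\mathbb R^n\to\mathbb R$ at $x$ is an $a\in\mathbb A$ with $a\le y$ and $a(x)=y(x)$.

The set $C$ is compact and convex with nonempty interior. After a translation and a dilation, we assume that
$$B_2\subseteq C\subseteq B_\varrho .$$
We denote by $\Gamma(C)$ the complete metric space of continuous convex functions on $C$, with the distance given by $\|\cdot\|_C$. Maxima of finitely many affine functions are dense in it. We also use the class
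$$\mathcal S:=\{F\in C^2(\mathbb R^n):\ F(0)=0,\ \nabla F(0)=0,\ I\preceq\nabla^2F\preceq3I\}.$$

For a closed convex set $D$ with $0\in\operatorname{int}D$, the gauge $j_D(x):=\inf\{\lambda>0:x\in\lambda D\}$ is the support function of the compact polar set $D^\circ$. The data of $(\mathscr{LP})$ are as follows.

- The points $e_1,\dots,e_q\in\mathbb R^n$ are distinct.
- The sets $C_1,\dots,C_q\subseteq\mathbb R^n$ are closed and convex, possibly unbounded, with $0\in\operatorname{int}C_i$.
- Each $f_i:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing. We extend it by $f_i(t):=f_i(0)$ for $t<0$.
- The gauge $j_{C_0}:\mathbb R^q\to\mathbb R$ is *monotonic*: $j_{C_0}(y)\le j_{C_0}(y')$ whenever $|y_i|\le|y'_i|$ for all $i$. We put $j^+_{C_0}(y):=j_{C_0}(y_1^+,\dots,y_q^+)$, which is sublinear and nondecreasing.

Two continuous functions on $C$ have the same $\varepsilon$-optimal solutions for all $\varepsilon\ge0$ exactly when they differ by a constant. We therefore let $\mathcal L_q$ be the set of all functions
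$$x\mapsto c+j^+_{C_0}\big(f_1(j_{C_1}(x-e_1)),\dots,f_q(j_{C_q}(x-e_q))\big),\qquad c\in\mathbb R .$$
The subclass with $C_1=\dots=C_q=P$ is $\mathcal L_q(P)$. Taking the $\ell_\infty$ norm for $j_{C_0}$ gives the *minimax* class $\mathcal M_q$. Taking the $\ell_1$ norm and letting $q$ vary gives the *Weber* class $\mathcal W$. By restriction, all these classes are subsets of $\Gamma(C)$.

The *$\delta$-entropy* of a subset of a metric space is the logarithm of the least number of closed balls of radius $\delta$ that cover it. Such a cover yields a $2\delta$-net inside the subset, with no more elements. A ball of radius $R$ in an $m$-dimensional normed space has a $\delta$-net with at most $(1+2R/\delta)^m$ elements.

A set *positively spans* $\mathbb R^n$ if every vector is a nonnegative combination of its elements. We use two classical results.

**Theorem 2.1** ([13]). *For $0<\eta\le1$, the nonempty compact convex subsets of $[-1,1]^n$ have $\eta$-entropy at most $K\eta^{-(n-1)/2}$ in the Hausdorff distance.*

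**Theorem 2.2** ([14, 15]). (i) *A set $U$ positively spans $\mathbb R^n$ if and only if no $w\ne0$ satisfies $\langle u,w\rangle\le0$ for all $u\in U$. A finite set does so if and only if it spans $\mathbb R^n$ linearly and has a vanishing linear combination with all coefficients positive.*

(ii) *Every positively spanning set contains a minimal one, and a minimal one has between $n+1$ and $2n$ elements. If it has $2n$, it consists of two oppositely directed vectors on each of $n$ independent lines.*

## 3. The Entropy of Multi-Composed Convex Functions via a Normalization

This section bounds the entropy of compositions whose components have fewer degrees of freedom than a general convex function on $\mathbb R^n$.

Call a finite convex function on a Euclidean space *thin* if it is the supremum of a family of affine functions lying in an affine subspace of dimension at most $n$. Translates of finite sublinear functions of at most $n$ variables are thin, and so are finite convex functions of at most $n-1$ variables. Adding dummy variables or an affine function preserves thinness.

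A *scheme* is a list of functions $y_1,\dots,y_m$ on $\mathbb R^n$ together with sets $I_k\subseteq\{1,\dots,k-1\}$, such that each $y_k$ is of one of two types:

(a) $y_k(x)=\varphi_k\big(x,(y_i(x))_{i\in I_k}\big)$, where $\varphi_k$ is thin and nondecreasing in its last $|I_k|$ variables;

(b) $y_k=\max_{i\in I_k}y_i$, where $I_k\ne\emptyset$.

The depth of $y_k$ is $1$ if $I_k=\emptyset$, and otherwise it is one more than the largest depth of the $y_i$, $i\in I_k$. The *depth* of the scheme is the largest of these numbers, its *size* is $\sum_k(1+|I_k|)$, and its *output* is $y_m$. We denote by $\mathcal N(d,N)$ the set of outputs of schemes of depth at most $d$ and size at most $N$.

For example, a multi-composed function $g\circ h_1\circ\dots\circ h_p$ between Euclidean spaces ordered by their orthants is the output of a scheme of depth $p+1$, provided that all components are thin and those of $g,h_1,\dots,h_{p-1}$ are nondecreasing.

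Every $y_k$ is finite and convex, and
$$y_k(x)=\max_{(\lambda,b)\in A_k}\Big(b(x)+\sum_{i\in I_k}\lambda_iy_i(x)\Big),\qquad A_k\subseteq\mathbb R_+^{I_k}\times\mathbb A. \tag{3.1}$$
For type (b), $A_k$ consists of the pairs (unit vector, $0$). For type (a), $A_k$ is the closed convex hull of the family defining $\varphi_k$, so $\dim A_k\le n$. Monotonicity gives $\lambda\ge0$. The maximum is attained because the affine minorants of a finite convex function that are nearly exact at a given point form a bounded set.

We measure the curvature of a function by
$$\omega(y):=\frac1{|B_2|}\int_{B_2}y(x)\,dx-y(0).$$
This functional is linear, vanishes on $\mathbb A$, and is nonnegative on convex functions. Put $\kappa:=2^n$.

**Lemma 3.1.** *Let $y:\mathbb R^n\to\mathbb R$ be convex, let $a$ be a tangent of $y$ at $0$, and let $0<r\le1/(2\kappa)$.*

(i) *We have $0\le y-a\le\kappa\,\omega(y)$ on $B_1$.*

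(ii) *Let $t\le y$ be a finite convex function with $t(x)=y(x)$ for some $x\in B_r$, and let $a'$ be a tangent of $t$ at $0$. Then*
$$\omega(t)\le(1+2\kappa r)\,\omega(y)\quad\text{and}\quad\|a'-a\|_{B_1}\le5\kappa\,\omega(y).$$

*Proof.* Subtracting $a$, we may assume that $a=0$, so that $y\ge0=y(0)$. Write $\omega:=\omega(y)$.

(i) For $x\in B_1$, the value $y(x)$ is at most the mean of $y$ over $x+B_1\subseteq B_2$. This mean is at most $2^n\omega$.

(ii) Let $b$ be a tangent of $t$ at $x$. Then $b(x)\ge0$, and $b\le y\le\kappa\omega$ on $x+B_{1/2}\subseteq B_1$. Hence $\|\nabla b\|\le2\kappa\omega$, and $t(0)\ge b(0)\ge-2\kappa r\omega$. Since $t\le y$, we get $\omega(t)\le(1+2\kappa r)\omega\le2\omega$.

On $B_1$ we have $-3\kappa\omega\le b\le t\le\kappa\omega$. Part (i), applied to $t$, gives $t-2\kappa\omega\le a'\le t$ there. This proves the second bound. □

Fix $d\ge1$ and set
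$$r_d:=\frac1{2\kappa d},\qquad\theta:=1+\frac1d .$$
Given a scheme, choose a tangent $a_k$ of $y_k$ at $0$ and put $\omega_k:=\omega(y_k)$. Let $\hat y_k:=(y_k-a_k)/\omega_k$ if $\omega_k>0$, and $\hat y_k:=0$ otherwise. By Lemma 3.1(i),
$$y_k=a_k+\omega_k\hat y_k\quad\text{and}\quad0\le\hat y_k\le\kappa\quad\text{on }B_1. \tag{3.2}$$

For a finite set $I$, equip $\mathbb R^I\times\mathbb A$ with the norm $|(w,\alpha)|:=\kappa\sum_i|w_i|+\|\alpha\|_{B_1}$, and put
$$D_I:=\Big\{(w,\alpha):\ w\ge0,\ \sum_iw_i\le\theta,\ \|\alpha\|_{B_1}\le5\kappa\Big\}.$$
Let $\mathfrak V_I$ be the family of nonempty compact sets $V\subseteq D_I$ of one of two kinds. Either $V$ is convex with $\dim V\le n$, or $V$ consists of at most $|I|$ points, each having at most one nonzero coordinate $w_i$.

The next lemma is the key step. However large the original coefficients are, the normalized ones lie in $D_I$.

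**Lemma 3.2.** *For every $k$ there is $V_k\in\mathfrak V_{I_k}$ such that*
$$\hat y_k=\max_{(w,\alpha)\in V_k}\Big(\alpha+\sum_{i\in I_k}w_i\hat y_i\Big)\quad\text{on }B_{r_d}.$$

*Proof.* If $\omega_k=0$, take $V_k:=\{(0,0)\}$. Otherwise, consider the affine map $T(\lambda,b)=(w,\alpha)$ given by
$$w_i:=\frac{\lambda_i\omega_i}{\omega_k},\qquad\alpha:=\frac{b+\sum_i\lambda_ia_i-a_k}{\omega_k}.$$
For $(\lambda,b)\in A_k$, the function $t:=b+\sum_i\lambda_iy_i$ is convex and $t\le y_k$. By (3.2),
$$\alpha+\sum_iw_i\hat y_i=\frac{t-a_k}{\omega_k}\le\hat y_k\quad\text{on }B_1 .$$

Given $x\in B_{r_d}$, choose $(\lambda,b)$ attaining the maximum in (3.1). Then equality holds at $x$. Moreover, $\omega(t)=\sum_i\lambda_i\omega_i$, and $b+\sum_i\lambda_ia_i$ is a tangent of $t$ at $0$. Since $1+2\kappa r_d=\theta$, Lemma 3.1(ii) gives $T(\lambda,b)\in D_{I_k}$. Thus the closure of $T(A_k)\cap D_{I_k}$ has the required properties. □

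**Lemma 3.3.** *Let $l:=|I|$ and $0<\eta\le1$. In the Hausdorff distance, $\mathfrak V_I$ contains an $\eta$-net whose cardinality has logarithm at most*
$$K(1+l)\big(\eta^{-(n-1)/2}+\log(l+2)\big).$$

*Proof.* The set $D_I$ lies in the ball of radius $7\kappa$ of a space of dimension $l+n+1$. Let $0<\tau\le1$.

Suppose that $V\in\mathfrak V_I$ is convex, of dimension $k\le n$. Let $v_0,\dots,v_k$ be the vertices of a simplex of maximal $k$-dimensional volume in $V$, and put $v_s:=v_0$ for $k<s\le n$. Then
$$V=\Big\{v_0+\sum_{s=1}^n\mu_s(v_s-v_0):\ \mu\in M\Big\}$$
for a compact convex set $M\subseteq[-1,1]^n$. Indeed, we may take $\mu_s=0$ for $s>k$, and for $s\leq k$, replacing $v_s$ by the point with coordinates $\mu$ multiplies the volume by $|\mu_s|$.

Moving each $v_s$ and the set $M$ by at most $\tau$ moves $V$ by at most $K\tau$. By Theorem 2.1, the convex members of $\mathfrak V_I$ therefore have $K\tau$-entropy at most
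$$(n+1)(l+n+1)\log(1+14\kappa/\tau)+K\tau^{-(n-1)/2}.$$

A member of the second kind consists of at most $l$ points in a union of $l$ subspaces of dimension $n+2$. These members have $\tau$-entropy at most $l\log\big(l(1+14\kappa/\tau)^{n+2}\big)$.

Since $n\ge2$, we have $\log(1+14\kappa/\tau)\le K\tau^{-(n-1)/2}$. It remains to take $\tau$ to be a small multiple of $\eta$ and to pass to a net inside $\mathfrak V_I$. □

For $R>0$, put
$$\mathcal N_R(d,N):=\{G\in\mathcal N(d,N):\ \omega(G)\le R,\ \|G\|_{B_{r_d}}\le R\}.$$
Only the output is bounded in this definition.

**Theorem 3.1.** *For $0<\delta\le R$, the $\delta$-entropy of $\mathcal N_R(d,N)$ with respect to $\|\cdot\|_{B_{r_d}}$ is at most*
$$KN\Big((dR/\delta)^{(n-1)/2}+\log(N+2)\Big).$$

*Proof.* The list $(I_1,\dots,I_m)$ is encoded by a word of length at most $N$ in the letters $1,\dots,N$ and a separator. Hence there are at most $(N+2)^N$ such lists.

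Put $\eta:=\delta/(9dR)$. Given a scheme with output $G\in\mathcal N_R(d,N)$, take the sets $V_k$ of Lemma 3.2. Choose $\tilde V_k$ within $\eta$ of $V_k$ in the net of Lemma 3.3, and define recursively
$$\tilde y_k:=\max_{(w,\alpha)\in\tilde V_k}\Big(\alpha+\sum_{i\in I_k}w_i\tilde y_i\Big).$$

Suppose that $\|\tilde y_i-\hat y_i\|_{B_{r_d}}\le\sigma$ for all $i\in I_k$. Replacing $\tilde y_i$ by $\hat y_i$ changes this maximum by at most $\theta\sigma$, because $\tilde V_k\subseteq D_{I_k}$. Replacing then $\tilde V_k$ by $V_k$ changes it by at most $\eta$, by (3.2). Induction on the depth gives
$$\|\tilde y_m-\hat y_m\|_{B_{r_d}}\le\eta(1+\theta+\dots+\theta^{d-1})\le3d\eta .$$

On $B_{r_d}$ we have $G=a_m+\omega_m\hat y_m$, with $0\le\omega_m\le R$ and $\|a_m\|_{B_{r_d}}\le(1+\kappa)R$. Choose $\tilde\omega\in[0,R]$ within $\delta/(3\kappa)$ of $\omega_m$, and $\tilde a\in\mathbb A$ within $\delta/3$ of $a_m$ on $B_{r_d}$, from fixed nets of cardinality at most $(KR/\delta)^{n+1}$. Then $\|G-\tilde a-\tilde\omega\tilde y_m\|_{B_{r_d}}\le\delta$. Counting the choices, with $\sum_k(1+|I_k|)\le N$, proves the bound. □

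We compare this with the usual packing by bump functions.

**Lemma 3.4.** *There is $\gamma>0$, depending only on $n$, such that for $0<h\le r/4$ the class $\mathcal S$ contains at least $2^{(r/(8h))^n}$ functions whose mutual distances on $B_r$ are at least $\gamma h^2$.*

*Proof.* Fix a smooth function $\chi$ with compact support in the open unit ball, $-I\preceq\nabla^2\chi\preceq I$ and $\gamma:=\chi(0)>0$. Take a ball of radius $r/2$ in $B_r$ with $0$ on its boundary. It contains at least $(r/(8h))^n$ disjoint open balls of radius $h$, with centers $x_j$: take a maximal $2h$-separated set in the concentric ball of radius $r/4$. The functions
$$\|x\|^2+h^2\sum_j\xi_j\,\chi\big((x-x_j)/h\big),\qquad\xi_j\in\{0,1\},$$
have the required properties. □

**Corollary 3.1.** *Fix $d,N,R$. Every nonempty open set $\mathcal U\subseteq\Gamma(C)$ contains a function that is not a uniform limit on $B_{r_d}$ of functions in $\mathcal N_R(d,N)$.*

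*Proof.* The class $\mathcal S$ is bounded on $C$, so $F_0+\tau\mathcal S\subseteq\mathcal U$ for some $F_0$ and $\tau>0$. By Lemma 3.4, the $\delta$-entropy of $\mathcal U$ on $B_{r_d}$ is at least a positive multiple of $\delta^{-n/2}$ as $\delta\to0$. By Theorem 3.1, that of the closure of $\mathcal N_R(d,N)$ is $O(\delta^{-(n-1)/2})$. □

We can now show that compositions of bounded size do not approximate all convex functions.

**Theorem 3.2.** *Let $d,N\ge1$.*

(i) *The set $\mathcal N(d,N)$ is nowhere dense in $\Gamma(C)$.*

(ii) *There is $\gamma_n>0$, depending only on $n$, such that*
$$\sup_{F\in\mathcal S}\ \inf_{G\in\mathcal N(d,N)}\|F-G\|_C\ \ge\ \gamma_n\,d^{-(3n-1)}N^{-2}.$$

*Proof.* (i) Suppose that the closure of $\mathcal N(d,N)$ contains a nonempty bounded open set $\mathcal U$. Since $\omega(G)\le2\|G\|_C$, the set $\mathcal U$ lies in the closure of $\mathcal N_R(d,N)$ for some $R$. This contradicts Corollary 3.1.

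(ii) Put $h:=\tau d^{-(3n-1)/2}N^{-1}$ and $\delta:=\gamma h^2/5$. Here $\tau\in(0,1]$ depends only on $n$ and is small enough that $h\le r_d/4$ and $\delta\le1$.

Suppose that each function of Lemma 3.4, with $r=r_d$, is within $\delta$ of $\mathcal N(d,N)$ on $C$. Functions in $\mathcal S$ take values in $[0,6]$ on $B_2$, so the approximants belong to $\mathcal N_{14}(d,N)$. Their mutual distances on $B_{r_d}$ are at least $3\delta$. Theorem 3.1 and the inequality $\log(N+2)\le2N\le2h^{-(n-1)}$ yield
$$(dh)^{-n}\le KN\,d^{(n-1)/2}h^{-(n-1)}.$$
This says that $1\le K\tau$, which is false for small $\tau$. □

**Remark 3.1.** Simplices of maximal volume were used by Rothvoß [16] to discretize linear extended formulations, and Lemma 3.3 borrows that device. The dimension $n$ in the definition of thinness cannot be raised, since $\dim\mathbb A=n+1$. We do not claim that the dependence on $d$ in Theorem 3.2(ii) is optimal.

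## 4. The Number of Demand Points for Location Problems with Monotonic Gauges

We turn to $(\mathscr{LP})$. Let $P\subseteq\mathbb R^n$ be compact and convex with $0\in\operatorname{int}P$. Let $U(P)$ be the set of gradients of $j_P$ at its points of differentiability. It lies on the boundary of $P^\circ$, and for a polytope $P$ it is the set of vertices of $P^\circ$.

Since $j_P=\sup_{u\in U(P)}\langle u,\cdot\rangle$ is positive off the origin, $U(P)$ positively spans $\mathbb R^n$. Define
$$s(P):=\min\{|J|:\ J\subseteq U(P)\text{ positively spans }\mathbb R^n\}.$$
By Theorem 2.2, $n+1\le s(P)\le2n$.

**Lemma 4.1.** *Let $u_1,\dots,u_s$ positively span $\mathbb R^n$, and let the functions $z_i:=\langle u_i,\cdot\rangle+\beta_i$ be positive on $C$.*

(i) *For every bounded set $A\subseteq\mathbb A$, there are $c\in\mathbb R$ and $M\ge1$ such that each $a\in A$ can be written as $a=c+\sum_i\lambda_i(a)z_i$ with $1\le\lambda_i(a)\le M$.*

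(ii) *For every Lipschitz convex function $F$ on $C$, there are $c\in\mathbb R$ and a monotonic norm $j$ on $\mathbb R^s$ such that $F=c+j(z_1,\dots,z_s)$ on $C$.*

*Proof.* (i) Choose $\rho_i>0$ with $\sum_i\rho_iu_i=0$. Then $\sum_i\rho_iz_i$ is a positive constant, which we normalize to $1$. It follows that the $z_i$ span $\mathbb A$. Choose a linear map $\Lambda:\mathbb A\to\mathbb R^s$ with $a=\sum_i\Lambda_i(a)z_i$. Put $\lambda(a):=\Lambda(a)-c\rho$, with $c$ sufficiently negative.

(ii) The function $F$ has a Lipschitz convex extension to $\mathbb R^n$. The tangents of this extension at points of $C$ form a bounded set $A$. Take $j(y):=\sup_{a\in A}\sum_i\lambda_i(a)|y_i|$. □

**Lemma 4.2.** *Let $u=\nabla j_P(v)$. As $\tau\to+\infty$,*
$$j_P(x+\tau v)-\tau j_P(v)\to\langle u,x\rangle\quad\text{uniformly for }x\in C.$$
*If $P$ is a polytope, the two sides are equal on $C$ for large $\tau$.*

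*Proof.* The left side equals $\tau\big(j_P(v+x/\tau)-j_P(v)\big)$. If $P$ is a polytope, then $j_P$ is linear near $v$. □

The following theorem answers the question of the introduction.

**Theorem 4.1.** (i) *There are a polyhedral norm $\|\cdot\|_0$ and distinct points $e_1,\dots,e_{n+1}$, depending only on $C$, with the following property. For every Lipschitz convex function $F$ on $C$, there are $c\in\mathbb R$ and a monotonic norm $j$ such that*
$$F(x)=c+j\big(\|x-e_1\|_0,\dots,\|x-e_{n+1}\|_0\big),\qquad x\in C .$$

(ii) *Every Lipschitz strongly convex function on $C$ belongs to $\mathcal L_{n+1}(B_1)$, that is, it has a representation with Euclidean distances.*

(iii) *The set $\mathcal L_1\cup\dots\cup\mathcal L_n$ is nowhere dense in $\Gamma(C)$.*

*Proof.* (i) Let $P$ be the unit ball of
$$\|x\|_0:=\max\{|x_1|,\dots,|x_n|,|x_1+\dots+x_n|\}.$$
The $n$ unit vectors and $-(1,\dots,1)$ belong to $U(P)$ and positively span $\mathbb R^n$. Write them as $u_i=\nabla j_P(v_i)$ and put $e_i:=-\tau v_i$. For large $\tau$, Lemma 4.2 shows that $\|\cdot-e_i\|_0$ is positive and affine on $C$, with gradient $u_i$. Now apply Lemma 4.1(ii).

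(ii) Let $u_1,\dots,u_{n+1}$ be positively spanning unit vectors. Choose $\beta$ so that the functions $z_i:=\langle u_i,\cdot\rangle+\beta$ are positive on $C$. They form a basis of $\mathbb A$. For $\tau>0$ and $x\in C$, we have
$$z_i^\tau(x):=z_i(x)+\frac{\|x\|^2}{2\tau}=f(\|x+\tau u_i\|),\qquad f(t):=\Big(\frac{t^2-\tau^2}{2\tau}+\beta\Big)^+,$$
and $f$ is an admissible cost on $\mathbb R_+$.

Choose $\mu>0$ so that $F-\frac\mu2\|\cdot\|^2$ is convex on $C$. This function is also Lipschitz. Hence there is a bounded family $(a_\xi)_{\xi\in C}$ in $\mathbb A$ with
$$a_\xi(\xi)=F(\xi)\quad\text{and}\quad a_\xi+\tfrac\mu2\|\cdot-\xi\|^2\le F\ \text{ on }C .$$
Take $c$ and $M$ from Lemma 4.1(i) for this family.

As $\tau\to+\infty$, the tangent $z^\tau_{i,\xi}$ of $z_i^\tau$ at $\xi$ tends to $z_i$, uniformly in $\xi\in C$. We may therefore fix $\tau\ge2M(n+1)/\mu$ so large that, for all $\xi\in C$,
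$$a_\xi=c+\sum_i\lambda_i(\xi)z^\tau_{i,\xi}\quad\text{with}\quad\tfrac12\le\lambda_i(\xi)\le2M .$$
Then
$$c+\sum_i\lambda_i(\xi)z_i^\tau=a_\xi+\frac{\sum_i\lambda_i(\xi)}{2\tau}\|\cdot-\xi\|^2\le F\quad\text{on }C,$$
with equality at $\xi$. Thus $F=c+j(z_1^\tau,\dots,z_{n+1}^\tau)$ on $C$, where $j(y):=\sup_{\xi\in C}\sum_i\lambda_i(\xi)|y_i|$.

(iii) The functions $j_{C_i}(\cdot-e_i)$ are thin. The costs $f_i$ are thin because $n\ge2$. If $q\le n$, then $c+j^+_{C_0}$ is thin as well. Hence $\mathcal L_q\subseteq\mathcal N(3,4n+1)$ for $q\le n$, and Theorem 3.2(i) applies. □

**Remark 4.1.** Lipschitz strongly convex functions are dense in $\Gamma(C)$. By (iii), the number $n+1$ is therefore optimal in both (i) and (ii), even for approximate representations. As in Kolmogorov's theorem [7], only the outer function in (i) depends on $F$. The proof of (iii) does not exhibit a particular function that needs $n+1$ points.

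When the distance is prescribed, more points may be needed.

**Theorem 4.2.** *Let $P$ be compact and convex with $0\in\operatorname{int}P$, and put $s:=s(P)$.*

(i) *The class $\mathcal L_s(P)$ is dense in $\Gamma(C)$.*

(ii) *If $P$ is a polytope, then $\mathcal L_s(P)$ contains every Lipschitz convex function on $C$, and $\mathcal L_q(P)$ is not dense in $\Gamma(C)$ for $q<s$.*

*Proof.* (i) Let $u_i=\nabla j_P(v_i)$, $i=1,\dots,s$, positively span $\mathbb R^n$. Choose $\beta$ so that the functions $z_i:=\langle u_i,\cdot\rangle+\beta$ are positive on $C$. Put
$$e_i:=-\tau v_i,\qquad f_i(t):=(t-\tau j_P(v_i)+\beta)^+.$$
By Lemma 4.2, $f_i(j_P(\cdot-e_i))\to z_i$ uniformly on $C$. By Lemma 4.1(ii), every Lipschitz convex function lies in the closure of $\mathcal L_s(P)$.

(ii) For a polytope, $f_i(j_P(\cdot-e_i))=z_i$ on $C$ when $\tau$ is large. This gives the first assertion.

Let $q<s$. For each $J\subseteq U(P)$ that does not positively span $\mathbb R^n$, choose a unit vector $w_J$ with $\langle u,w_J\rangle\le0$ for all $u\in J$. Choose a unit vector $v$ that is parallel to no $w_J$ and orthogonal to no difference $u-u'$ of distinct elements of $U(P)$. We show that $F:=\operatorname{dist}(\cdot,\mathbb Rv)$ has positive distance from $\mathcal L_q(P)$.

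Let $L\in\mathcal L_q(P)$ have demand points $e_1,\dots,e_q$. Consider the hyperplanes
$$\{x:\langle u-u',x-e_i\rangle=0\},\qquad u,u'\in U(P),\ u\ne u',\ 1\le i\le q.$$
There are at most $q|U(P)|^2$ of them. For each one, the numbers $t$ for which $tv+B_\rho$ meets it form an interval of length at most $M\rho$, where $M$ depends only on $P$ and $v$.

Fix $\rho\in(0,1]$ with $q|U(P)|^2M\rho<2$. This choice does not depend on $L$. For some $t\in[-1,1]$, the ball $tv+B_\rho\subseteq C$ misses all the hyperplanes. On this ball, each $j_P(\cdot-e_i)$ has a constant gradient $u_i\in U(P)$.

The set $J:=\{u_1,\dots,u_q\}$ does not positively span $\mathbb R^n$. No distance increases from $tv$ to $tv+\rho w_J$, so $L(tv+\rho w_J)\le L(tv)$. However, $F(tv+\rho w_J)-F(tv)=\rho F(w_J)$. Hence
$$\|F-L\|_C\ge\frac\rho2\min_JF(w_J)>0.\qquad\square$$

**Corollary 4.1.** *For $P$ as in Theorem 4.2, let $q(P)$ be the least $q$ for which $\mathcal L_q(P)$ is dense in $\Gamma(C)$.*

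(i) *We have $n+1\le q(P)\le2n$. If $j_P$ is differentiable off the origin, then $q(P)=n+1$.*

(ii) *We have $q(P)=2n$ if and only if $P$ is a parallelotope. In particular, for $n=2$, $q(P)=4$ for parallelograms and $q(P)=3$ otherwise.*

(iii) *Let $H$ be a connected graph on $\{0,\dots,n\}$. Put $x_0:=0$ and $j_P(x):=\max|x_a-x_b|$, the maximum being over the edges $\{a,b\}$ of $H$. Then $q(P)=n+1$ if and only if $H$ is Hamiltonian.*

*Proof.* Theorems 4.1(iii) and 4.2 give $n+1\le q(P)\le s(P)$, with $q(P)=s(P)$ for polytopes.

(i) In the differentiable case, $U(P)$ is the whole boundary of $P^\circ$. It meets every ray from the origin, so $s(P)=n+1$.

(ii) Parallelotopes have $s(P)=2n$. Conversely, let $s(P)=2n$. By Theorem 2.2, $U(P)$ contains two oppositely directed vectors on each of $n$ independent lines, which we take as coordinate axes.

Suppose that some $u\in U(P)$ has $k\ge2$ nonzero coordinates. Together with $k$ of the axis vectors, it positively spans the corresponding coordinate subspace. This gives $s(P)\le k+1+2(n-k)<2n$, a contradiction. So $U(P)$ consists of the $2n$ axis vectors, and $P$ is a parallelotope.

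(iii) The set $U(P)$ consists of the forms $x_a-x_b$, one for each orientation $(a,b)$ of an edge. A set of such arcs positively spans $\mathbb R^n$ exactly when the inequalities $x_a\le x_b$ along its arcs force $x$ to be constant. This means that the arcs form a strongly connected digraph on $\{0,\dots,n\}$. Such a digraph with $n+1\ge3$ arcs is a Hamiltonian cycle. □

**Remark 4.2.** By (iii) and [17], when the dimension is part of the input, it is NP-hard to decide whether $n+1$ demand points suffice for a given polyhedral norm.

## 5. Minimax and Weber Problems

We now fix the outer gauge and let the number of points grow. The two classical special cases of $(\mathscr{LP})$ behave very differently.

For minimax problems, we discretize the classical recovery of a convex function from its $\varepsilon$-subdifferentials at a single point (see [18, Chapter XI]).

**Theorem 5.1.** *There is $\gamma'_n>0$, depending only on $n$, such that for all $q\ge1$,*
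$$\gamma_n'\,q^{-2}\le\sup_{F\in\mathcal S}\ \inf_{L\in\mathcal M_q}\|F-L\|_C\le18\varrho^2q^{-2}.$$

*Proof.* Using a function of type (b) for the maximum, we have $\mathcal M_q\subseteq\mathcal N(3,4q+1)$. The lower bound follows from Theorem 3.2(ii).

Let $F\in\mathcal S$. Its conjugate satisfies $\|u\|^2/6\le F^*(u)\le\|u\|^2/2$, and $\nabla F^*$ is $1$-Lipschitz. Put
$$\Delta^2:=\frac{3\varrho^2}{2q^2},\qquad\varepsilon_k:=k^2\Delta^2\quad(k=0,\dots,q).$$
For $k\ge1$, the set $\partial_{\varepsilon_k}F(0)=\{u:F^*(u)\le\varepsilon_k\}$ is a compact convex neighborhood of $0$. Its support function is the gauge of its polar set $C_k$. Define
$$G(x):=\max_{1\le k\le q}\big(j_{C_k}(x)-\varepsilon_k\big)^+ .$$
The definition of the $\varepsilon$-subdifferential and the inequality $F\ge0$ give $G\le F$.

Let $x\in C\setminus\{0\}$ and $u:=\nabla F(x)$. Then
$$0<F^*(u)=\langle u,x\rangle-F(x)\le\tfrac32\|x\|^2\le\varepsilon_q.$$
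Choose $k\in\{0,\dots,q-1\}$ with $\varepsilon_k<F^*(u)\le\varepsilon_{k+1}$. By convexity, $F^*(tu)\le tF^*(u)$ for $t\in[0,1]$. Hence there is $t\in[k^2/(k+1)^2,1]$ with $F^*(tu)=\varepsilon_k$, where $t=0$ if $k=0$. Since $\nabla F^*(u)=x$,
$$G(x)\ge\langle tu,x\rangle-F^*(tu)\ge F(x)-\tfrac12(1-t)^2\|u\|^2 .$$
Now $1-t\le2/(k+1)$ and $\|u\|^2\le6(k+1)^2\Delta^2$. Therefore $\|F-G\|_C\le12\Delta^2=18\varrho^2q^{-2}$.

Finally, $G$ has all its demand points at $0$. Moving them slightly makes them distinct and changes $G$ arbitrarily little. □

**Remark 5.1.** The exponent $2$ does not depend on $n$. By Theorem 3.2(ii), no family of schemes of bounded depth and size $O(q)$ achieves a better order on $\mathcal S$.

The Weber class has no bound on the size, so a further argument is needed. We reduce a sum to one of its terms. For this we use the rigidity of generic polyhedral functions, which underlies the density theorems of Johansen [19] and Bronshtein [20] for extremal convex functions. We prove the local version that we need.

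Put $r:=r_2=1/(4\kappa)$. Let $\Pi$ be the set of functions $Q=\max(b_1,\dots,b_l)$, $b_j\in\mathbb A$, such that

- any four or fewer of the $b_j$ are affinely independent in $\mathbb A$;
- $Q$ is affine on no segment of length $r$ in $C$.

The *cells* of $Q$ are those sets $\{b_j=Q\}$ that have dimension $n$. By the second condition, cells meeting $B_r$ lie in $B_{2r}$, and cells meeting $B_{2r}$ are polytopes contained in $B_{3r}\subseteq B_{1/2}$.

**Lemma 5.1.** (i) *The set $\Pi$ is dense in $\Gamma(C)$.*

(ii) *Let $Q\in\Pi$, and let $z:B_{1/2}\to\mathbb R$ be affine on every cell of $Q$ meeting $B_{2r}$. Then $z=sQ+b$ on $B_r$ for some $s\in\mathbb R$ and $b\in\mathbb A$.*

*Proof.* (i) Given $F\in\Gamma(C)$ and $\tau>0$, approximate $F+\tau\|\cdot\|^2$ with error less than $\tau r^2/8$ by a finite maximum $Q$ of affine functions. Since $\dim\mathbb A\ge3$, a small perturbation ensures the first condition. On a segment of length $r$, the value of $F+\tau\|\cdot\|^2$ at the midpoint is at least $\tau r^2/4$ below the mean of its values at the endpoints. This gives the second condition. Now let $\tau\to0$.

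(ii) For a cell $\sigma$ meeting $B_{2r}$, let $b_\sigma,z_\sigma\in\mathbb A$ agree on $\sigma$ with $Q$ and $z$, respectively. If two such cells $\sigma,\sigma'$ share a facet, both $z_\sigma-z_{\sigma'}$ and $b_\sigma-b_{\sigma'}$ vanish on it. Hence
$$z_\sigma-z_{\sigma'}=s(\sigma,\sigma')(b_\sigma-b_{\sigma'})$$
for a number $s(\sigma,\sigma')=s(\sigma',\sigma)$.

Let $\sigma$ meet $B_r$. All cells touching $\sigma$ then meet $B_{2r}$. Suppose that two facets $\sigma\cap\sigma'$ and $\sigma\cap\sigma''$ meet in a face of dimension $n-2$. Every $b_j$ that is active at a relative interior point of this face agrees with $Q$ on the whole face. These $b_j$ lie in a two-dimensional affine subspace of $\mathbb A$, so they are exactly $b_\sigma,b_{\sigma'},b_{\sigma''}$.

Since these three functions are affinely independent, $\sigma'$ and $\sigma''$ also share a facet. Adding the three relations gives
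$$s(\sigma,\sigma')(b_\sigma-b_{\sigma'})+s(\sigma',\sigma'')(b_{\sigma'}-b_{\sigma''})+s(\sigma'',\sigma)(b_{\sigma''}-b_\sigma)=0 .$$
Affine independence forces the three coefficients to be equal.

The facets of a polytope of dimension $n\ge2$ are connected through its faces of dimension $n-2$. Thus $s(\sigma,\cdot)$ is the same for all facets of $\sigma$. The cells meeting $\operatorname{int}B_r$ are connected through common facets, so they all have the same value $s$. Consequently, $z_\sigma-sb_\sigma$ is the same affine function for all of them. □

**Lemma 5.2.** *Let $Q\in\Pi$ belong to the closure of $\mathcal W$ in $\Gamma(C)$, and put $R:=4\|Q\|_C+1$. Then $Q$ is a uniform limit on $B_r$ of functions in $\mathcal N_R(2,3)$.*

*Proof.* For each cell $\sigma$ meeting $B_{2r}$, let $E_\sigma$ be its set of vertices and $x_\sigma$ the mean of $E_\sigma$. Put
$$\pi(y):=\sum_\sigma\Big(\frac1{|E_\sigma|}\sum_{v\in E_\sigma}y(v)-y(x_\sigma)\Big),\qquad\omega_0(y):=\frac1{|B_r|}\int_{B_r}y(x)\,dx-y(0).$$
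Both functionals are linear and continuous for $\|\cdot\|_{B_{1/2}}$. They vanish on $\mathbb A$ and are nonnegative on convex functions. A convex function $z$ has $\pi(z)=0$ exactly when it is affine on each of these cells. In particular $\pi(Q)=0$. Since $Q$ is not affine on $B_r$, we have $\omega_0(Q)>0$ and $\omega(Q)>0$.

Let $L_\nu=c_\nu+\sum_iy_{\nu,i}\in\mathcal W$ converge to $Q$, where each $y_{\nu,i}$ has the form $f(j_D(\cdot-e))$. Put $\tau_\nu:=\pi(L_\nu)+1/\nu$, so that $\tau_\nu\to0$. For large $\nu$, both $\omega(L_\nu)$ and $\omega_0(L_\nu)$ are positive, and
$$\sum_i\Big(\frac{\pi(y_{\nu,i})}{\tau_\nu}+\frac{\omega(y_{\nu,i})}{\omega(L_\nu)}\Big)\le2=\sum_i\frac{2\,\omega_0(y_{\nu,i})}{\omega_0(L_\nu)} .$$
All terms are nonnegative. Hence, for some $i$ with $\omega_0(y_{\nu,i})>0$, the $i$-th term on the left is at most the $i$-th term on the right.

Let $a$ be a tangent of this $y_{\nu,i}$ at $0$, and put
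$$z_\nu:=\frac{\omega_0(L_\nu)}{\omega_0(y_{\nu,i})}\,(y_{\nu,i}-a).$$
Then
$$\omega_0(z_\nu)=\omega_0(L_\nu),\qquad\pi(z_\nu)\le2\tau_\nu,\qquad\omega(z_\nu)\le2\,\omega(L_\nu).$$

By Lemma 3.1(i), the convex functions $z_\nu$ are uniformly bounded on $B_1$. A subsequence therefore converges uniformly on $B_{1/2}$ to a convex function $z$ with $\pi(z)=0$ and $\omega_0(z)=\omega_0(Q)$. Lemma 5.1(ii) gives $z=sQ+b$ on $B_r$, and applying $\omega_0$ shows that $s=1$.

Thus $z_\nu-b\to Q$ uniformly on $B_r$ along the subsequence. Each $z_\nu-b$ is a convex nondecreasing function of one translated gauge, plus an affine function. It therefore belongs to $\mathcal N(2,3)$. For large $\nu$, it satisfies both bounds defining $\mathcal N_R(2,3)$, because $\omega(L_\nu)\le2\|L_\nu\|_C$. □

**Theorem 5.2.** *The Weber class $\mathcal W$ is nowhere dense in $\Gamma(C)$.*

*Proof.* Suppose that its closure contains a nonempty bounded open set $\mathcal U$. By Lemma 5.2, there is one $R$ such that every function in $\Pi\cap\mathcal U$ is a uniform limit on $B_r$ of functions in $\mathcal N_R(2,3)$. By Lemma 5.1(i), the same holds for every function in $\mathcal U$. This contradicts Corollary 3.1. □
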